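\documentclass{amsart}

\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

\title[Three layer networks and finite interpolation]{Three layer networks represent all functions:\\ a proof by finite interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ismailov proved that Kolmogorov's three-layer network, with a monotonic Lipschitz inner function, implements every function on the cube. The known proofs apply a duality argument to the superposition theorem for continuous functions. We give a short proof that needs neither the duality nor that theorem. The pigeonhole principle shows that the network interpolates on finite sets, and a generalized limit of the interpolants is an exact representation. If the continuous case is granted, as in the earlier proofs, only the passage to the limit is needed.
\end{abstract}

\maketitle

\section{Introduction}

Most theorems on the expressive power of neural networks concern approximation. Exact representation by a network of fixed size is a much stronger requirement. Hecht-Nielsen \cite{Hecht} noticed that Kolmogorov's superposition theorem \cite{Kol} provides such a representation for continuous functions.

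His network receives a point $\mathbf{x}=(x_1,\dots,x_d)$ of the cube $\mathbb{I}^d=[0,1]^d$ in its first layer. The $2d+1$ units of the middle layer compute
\begin{equation}\label{z}
z_k(\mathbf{x})=\sum_{j=1}^{d}\lambda^{j-1}\phi(x_j+\epsilon k),\qquad k=0,\dots,2d,
\end{equation}
and the output unit adds up univariate functions of these numbers. With the improvements of Fridman \cite{Fr} and Sprecher \cite{Sp65,Sp72}, the result takes the following form (see \cite[Theorem 1]{Is23}).

\bigskip

\textbf{Theorem 1} (Kolmogorov, Sprecher, Hecht-Nielsen). \textit{Let $d>1$ and $\epsilon\neq0$. There are a constant $\lambda\neq0$ and a monotonic Lipschitz function $\phi$ such that every continuous $f:\mathbb{I}^d\to\mathbb{R}$ equals $\sum_{k=0}^{2d}g_k\circ z_k$ for some continuous univariate functions $g_k$.}

\bigskip

The proof of this theorem has two substantial parts. The function $\phi$ is built while its slopes are kept under control, and the $g_k$ are then found by a convergent iteration. Actor and Knepley \cite{AK} give a detailed account of both.

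Sternfeld \cite{St} showed that inner functions which serve for all continuous functions also serve for all bounded ones. Ismailov \cite{Is08} removed the boundedness assumption, and in \cite{Is23} he proved that the network of Theorem 1 implements every function on $\mathbb{I}^d$. His method goes back to K{\l}opotowski, Nadkarni and Bhaskara Rao \cite{KNB}. He deduces from Theorem 1 that the cube contains no ``closed paths'', which are the supports of finitely supported nonzero measures annihilating all outputs of the network. This allows him to turn the target function into a well defined functional on a space of indicator functions, which he extends by Zorn's lemma. The argument is used again in \cite{II}. The shortest version known to us is that of Dzhenzher \cite{Dz}, written for another form of the inner functions. There the continuous case shows that an adjoint operator on measures is bounded below, so that certain sums of Dirac measures are linearly independent and can be completed to a Hamel basis.

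All these proofs start from the continuous case and pass through a dual problem. Is either ingredient needed? We show that neither is.

\section{Main result}

We prove Ismailov's theorem in the following form.

\bigskip

\textbf{Theorem 2} (Ismailov \cite{Is23}). \textit{Let $d>1$ and $\epsilon\neq0$. There are a constant $\lambda\neq0$ and an increasing Lipschitz function $\phi:\mathbb{R}\to\mathbb{R}$ such that the network with middle layer \eqref{z} implements every function $F:\mathbb{I}^d\to\mathbb{R}$. That is,
\begin{equation}\label{rep}
F(\mathbf{x})=\sum_{k=0}^{2d}h_k(z_k(\mathbf{x})),\qquad \mathbf{x}\in\mathbb{I}^d,
\end{equation}
for some functions $h_k:\mathbb{R}\to\mathbb{R}$, and only the $h_k$ depend on $F$.}

\textit{Moreover, such a representation exists for every triple $\phi,\lambda,\epsilon$ for which the conclusion of Theorem 1 holds.}

\bigskip

The proof has four steps. Step 1 alone is a complete deduction of Theorem 2 from Theorem 1, and so replaces the whole proof in \cite{Is23}. Steps 2--4 make Theorem 1 unnecessary.

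Several of the tools are classical. Step 1 uses an algebraic variant of Banach's generalized limit. The fact that finite sets decide representability was previously obtained as a consequence of the closed path criterion \cite{KNB,KNB2,Is08}. Step 2 uses Kolmogorov's shifted systems of intervals with gaps \cite{Kol}, together with rationally independent weights and translates of one function, as in Sprecher \cite{Sp65}. For related recursions on grids see \cite{Kop,BG}. The removal of points that are alone in a level set, used in Step 3, appears in Sternfeld \cite{St}. Step 4 adapts Kahane's idea of parametrization by arc length \cite{Ka} so that it respects translations.

\bigskip

\textbf{Proof.} The only property of the middle layer that we need is the following.

\medskip

\textit{Condition (I):} Every real function on a finite set $A\subset\mathbb{I}^d$ agrees on $A$ with a sum $\sum_{k=0}^{2d}g_k\circ z_k$, where $g_k:\mathbb{R}\to\mathbb{R}$.

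\medskip

\textit{Step 1. Condition (I) implies \eqref{rep}.} Let $V$ be the vector space of all real families $(v_A)$ indexed by the finite sets $A\subset\mathbb{I}^d$. Say that $(v_A)$ has \emph{final value} $c$ if $v_A=c$ for all $A$ containing some fixed finite set. Since the union of two finite sets is finite, the families that have a final value form a subspace, on which the final value is a well defined linear functional. Extend it to a linear functional $\Lim$ on $V$.

For each $A$, choose functions $g_{k,A}$ with $\sum_k g_{k,A}\circ z_k=F$ on $A$, and put
\[
h_k(t)=\Lim_A\, g_{k,A}(t),\qquad t\in\mathbb{R}.
\]
Then for every $\mathbf{x}\in\mathbb{I}^d$,
\[
\sum_{k=0}^{2d}h_k(z_k(\mathbf{x}))=\Lim_A\,\sum_{k=0}^{2d}g_{k,A}(z_k(\mathbf{x}))=F(\mathbf{x}),
\]
because the second sum equals $F(\mathbf{x})$ as soon as $\mathbf{x}\in A$.

A triple from Theorem 1 satisfies Condition (I), since any function on a finite set is the restriction of a polynomial. This proves the last assertion of Theorem 2. We now obtain Condition (I) without Theorem 1.

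\medskip

\textit{Step 2. A staircase function.} Put $N=2d+1$, $b=2N+1$ and $D_m=b^{-m}\mathbb{Z}$. Let $\lambda$ be a transcendental real number, so that $\Lambda(\mathbf{u})=\sum_{j=1}^d\lambda^{j-1}u_j$ is injective on $\mathbb{Q}^d$. We define a strictly increasing function $\psi$, with rational values and with $\psi(t+1)=\psi(t)+1$, successively on $D_0\subset D_1\subset\cdots$.

On $D_0$ let $\psi(t)=t$. Suppose that $\psi$ is defined on $D_m$. The set $U_m=\bigl(\psi(D_m\cap[-m,m])\bigr)^d$ is a finite subset of $\mathbb{Q}^d$, so there is $\delta_m>0$ such that
\begin{equation}\label{sep}
\text{the sets }\ \Lambda\bigl(\mathbf{u}+[0,\delta_m]^d\bigr),\quad \mathbf{u}\in U_m,\ \text{ are pairwise disjoint.}
\end{equation}
Choose a rational $\eta_m>0$ such that $b\eta_m$ is less than $\delta_m$ and less than every increment of $\psi$ between neighbouring points of $D_m$. (By periodicity, these increments take finitely many values.) The grid $D_{m+1}$ cuts each interval between such neighbours into $b$ pieces. Let $\psi$ rise by $\eta_m$ on each of the first $b-2$ pieces, and divide the rest of the increment equally between the last two.

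The increments between neighbours in $D_m$ are positive and at most $2^{-m}$. Hence $\psi$ extends to a continuous, strictly increasing function on $\mathbb{R}$ with $\psi(t+1)=\psi(t)+1$.

Let $[t]_m$ be the largest point of $D_m$ not exceeding $t$. Call $t$ \emph{$m$-good} if the fractional part of $b^mt$ is less than $1-1/N$. Since $1-1/N<1-2/b$, such a point lies in one of the first $b-2$ pieces of its interval, and so
\begin{equation}\label{flat}
0\le\psi(t)-\psi([t]_m)\le\delta_m\qquad\text{if $t$ is $m$-good.}
\end{equation}
Also $b^m(t+k/N)\equiv b^mt+k/N\pmod 1$, because $b\equiv1\pmod N$. Therefore, for every $t$, exactly one of the numbers $t+k/N$, $k=0,\dots,2d$, fails to be $m$-good.

\medskip

\textit{Step 3. Interpolation by counting.} Put
\[
w_k(\mathbf{x})=\sum_{j=1}^d\lambda^{j-1}\psi(x_j+k/N),\qquad k=0,\dots,2d,
\]
and let $A\subset\mathbb{R}^d$ be finite and nonempty. Take $m$ so large that all the numbers $x_j+k/N$ with $\mathbf{x}\in A$ lie in $[-m,m]$, and any two points of $A$ differ by more than $b^{-m}$ in some coordinate. Let $A_k$ be the set of those $\mathbf{x}\in A$ for which $x_1+k/N,\dots,x_d+k/N$ are all $m$-good.

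For fixed $k$, different points of $A$ give different vectors $\bigl(\psi([x_j+k/N]_m)\bigr)_{j=1}^d$ in $U_m$. By \eqref{sep} and \eqref{flat}, $w_k$ is therefore injective on $A_k$. Each coordinate of a point $\mathbf{x}\in A$ excludes it from just one $A_k$, so $\mathbf{x}$ belongs to at least $d+1$ of these $2d+1$ sets. Hence $|A_k|>|A|/2$ for some $k$. For this $k$, the function $w_k$ takes more than $|A|/2$ values on $A$. Thus \emph{it takes one of them at a single point $\mathbf{a}\in A$}.

It follows by induction on $|A|$ that any data on $A$ are interpolated by a sum $\sum_{l=0}^{2d}g_l\circ w_l$. Indeed, the empty set is trivial. Otherwise, interpolate on $A\setminus\{\mathbf{a}\}$, and then change $g_k$ at the one point $w_k(\mathbf{a})$ to get the required value at $\mathbf{a}$. The values at the other points of $A$ are not affected.

\medskip

\textit{Step 4. A change of variable.} The function
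\[
\sigma(t)=\epsilon\sum_{k=0}^{2d}\psi(t+k/N)
\]
is continuous and strictly monotonic, and
\[
\sigma(t+1/N)-\sigma(t)=\epsilon\bigl(\psi(t+1)-\psi(t)\bigr)=\epsilon.
\]
In particular, it maps $\mathbb{R}$ onto $\mathbb{R}$. Put $\phi=\epsilon\,\psi\circ\sigma^{-1}$, which is strictly increasing for either sign of $\epsilon$. All the translates of $\psi$ are increasing, so $|\epsilon\psi(s)-\epsilon\psi(t)|\le|\sigma(s)-\sigma(t)|$. Thus $\phi$ is Lipschitz with constant $1$. Finally, $\phi(\sigma(t)+\epsilon k)=\epsilon\psi(t+k/N)$, whence
\[
z_k\bigl(\sigma(x_1),\dots,\sigma(x_d)\bigr)=\epsilon\, w_k(\mathbf{x}),\qquad \mathbf{x}\in\mathbb{R}^d.
\]
By Step 3 the functions $z_k$ satisfy Condition (I), and Step 1 gives \eqref{rep}. \qed

\section{Conclusion}

Exact representation of arbitrary functions by Kolmogorov's network comes down to interpolation on finite sets, and interpolation comes down to the inequality $(d+1)/(2d+1)>1/2$. Closed paths, measures and adjoint operators play no part. Neither do the two long parts of the proof of Theorem 1, the control of slopes and the iteration for the outer functions.

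The proof gives slightly more than was stated. Any transcendental $\lambda$ may be prescribed along with $\epsilon$. Also, Steps 3 and 4 apply to all finite subsets of $\mathbb{R}^d$, and Step 1 applies to any domain, so the network constructed here implements every function on the whole of $\mathbb{R}^d$.

The inner function and the finite interpolants are given by elementary recursions. Step 1, like the earlier proofs, uses the axiom of choice, and it provides no algorithm for computing the $h_k$.

\begin{thebibliography}{99}

\bibitem{AK} J. Actor and M. G. Knepley, \textit{An algorithm for computing Lipschitz inner functions in Kolmogorov's superposition theorem}, arXiv:1712.08286.

\bibitem{BG} J. Braun and M. Griebel, \textit{On a constructive proof of Kolmogorov's superposition theorem}, Constr. Approx. \textbf{30} (2009), 653--675.

\bibitem{Dz} S. V. Dzhenzher, \textit{Kolmogorov--Arnold stability for discontinuous functions}, arXiv:2609.07240.

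\bibitem{Fr} B. L. Fridman, \textit{An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions}, Dokl. Akad. Nauk SSSR \textbf{177} (1967), 1019--1022.

\bibitem{Hecht} R. Hecht-Nielsen, \textit{Kolmogorov's mapping neural network existence theorem}, Proc. IEEE Int. Conf. on Neural Networks, vol. 3, IEEE Press, New York, 1987, 11--14.

\bibitem{Is08} V. E. Ismailov, \textit{On the representation by linear superpositions}, J. Approx. Theory \textbf{151} (2008), 113--125.

\bibitem{Is23} V. E. Ismailov, \textit{A three layer neural network can represent any multivariate function}, J. Math. Anal. Appl. \textbf{523} (2023), Paper No. 127096; arXiv:2012.03016.

\bibitem{II} A. Ismayilova and V. E. Ismailov, \textit{On the Kolmogorov neural networks}, Neural Networks \textbf{176} (2024); arXiv:2311.00049.

\bibitem{Ka} J.-P. Kahane, \textit{Sur le th\'eor\`eme de superposition de Kolmogorov}, J. Approx. Theory \textbf{13} (1975), 229--234.

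\bibitem{KNB} A. K{\l}opotowski, M. G. Nadkarni and K. P. S. Bhaskara Rao, \textit{When is $f(x_1,x_2,\dots,x_n)=u_1(x_1)+u_2(x_2)+\dots+u_n(x_n)$?}, Proc. Indian Acad. Sci. Math. Sci. \textbf{113} (2003), 77--86.

\bibitem{KNB2} A. K{\l}opotowski, M. G. Nadkarni and K. P. S. Bhaskara Rao, \textit{Geometry of good sets in $n$-fold Cartesian product}, arXiv:math/0406571.

\bibitem{Kol} A. N. Kolmogorov, \textit{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR \textbf{114} (1957), 953--956.

\bibitem{Kop} M. K\"oppen, \textit{On the training of a Kolmogorov network}, ICANN 2002, Lecture Notes in Comput. Sci. \textbf{2415} (2002), 474--479.

\bibitem{Sp65} D. A. Sprecher, \textit{On the structure of continuous functions of several variables}, Trans. Amer. Math. Soc. \textbf{115} (1965), 340--355.

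\bibitem{Sp72} D. A. Sprecher, \textit{An improvement in the superposition theorem of Kolmogorov}, J. Math. Anal. Appl. \textbf{38} (1972), 208--213.

\bibitem{St} Y. Sternfeld, \textit{Uniformly separating families of functions}, Israel J. Math. \textbf{29} (1978), 61--91.

\end{thebibliography}

\end{document}
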